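# Excitation and measurement patterns that survive every known environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns Excitation and Measurement Patterns (EMPs) for a subnetwork whose surroundings are known. We call an EMP *portable* if it makes the subnetwork generically identifiable in every well-posed known environment, whatever its topology and transfer functions. We determine all portable EMPs of trees, loops and Parallel Paths Networks. Every valid EMP of a tree is portable, whereas no minimal EMP of a loop with at least four nodes is. These results follow from a graph criterion. On an arbitrary digraph, it is necessary and sufficient, and testable in polynomial time, for EMPs that measure every branching node other than a source and excite every merging node other than a sink. For other EMPs it gives one necessary and one sufficient condition. Necessity is proved using environments with specially chosen constant gains. We also show that making a valid EMP portable with the fewest extra signals is NP-hard.

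## I. Introduction

This paper concerns the choice of excited and measured nodes in the dynamic networks of [2]. Such a choice is an EMP, and it is valid if it makes the network generically identifiable. Building on [3], the valid EMPs have been characterized for trees in [4], for loops in [5], and for Parallel Paths Networks (PPNs) in [1]. Each of these results treats the structure in isolation.

Mapurunga, Gevers and Bazanella [1] asked which surroundings preserve a valid EMP. Item 2 of their Theorem V.1 states that it suffices to know all paths that leave the subnetwork and return to it. They use this to identify a large network piece by piece, each identified piece becoming known surroundings for the next. As Section IV shows, this step needs a hypothesis on the EMP. We therefore reverse their question: *which EMPs remain valid in all known surroundings?* These are the EMPs that can be designed once for a structure and reused wherever it occurs.

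Earlier work on known modules fixes the surrounding network. Sufficient conditions for one module, or for modules with a common input or output, were given in [6], under a structural rank assumption on the known modules. The fully measured case was treated in [7]. Local identifiability has a rank test [8], and was studied for subnetworks in [10]. It implies global identifiability for separable networks [9], but not in general [11]. Our conditions concern global identifiability, allow feedback and nongeneric known values, and involve only the graph of the subnetwork and its EMP.

Our main contribution is to identify the obstruction: a certain kind of cycle in a bipartite graph built from the EMP. The criterion is exact for all EMPs of the three structures considered in [1], and for the *single-route* EMPs, defined below, of any digraph.

Section II gives the definitions. Section III computes the bipartite graph for trees, loops and PPNs. Section IV shows how a known environment can destroy identifiability. Section V contains the main result and its applications.

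## II. Definitions, Notations and Preliminaries

The subnetwork is a digraph $(\mathcal V,\mathcal E)$ with $n$ nodes, without self-loops or isolated nodes. An edge $e=(j\to i)$ has *tail* $j$, *head* $i$ and unknown module $G_e=G_{ij}$. The sets $\mathcal B,\mathcal C\subseteq\mathcal V$ of excited and measured nodes have selection matrices $B,C$. The cardinality of the EMP is $|\mathcal B|+|\mathcal C|$.

Eliminating the set $\mathcal O$ of outside nodes gives
$$w=(G+H)w+Br,\qquad y=Cw,\qquad H=G_{\mathcal{VO}}(I-G_{\mathcal O})^{-1}G_{\mathcal{OV}}.$$
Known edges between nodes of $\mathcal V$ may also be included in $H$. We write
$$K=I-H,\qquad T=(K-G)^{-1},\qquad M(G)=CTB.$$
A matrix $G$ supported on $\mathcal E$ is *admissible* if it is proper and $T$ is proper and stable.

**Definition 1.** A *known environment* is a proper rational matrix $H$ such that all principal minors of $K$ are nonzero in $\mathbb R(z)$. An EMP is *valid in $H$* if there is a nonzero polynomial $p$ over $\mathbb R(z)$ such that, for admissible $G$ and $\tilde G$,
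$$p(G)\neq0\ \text{ and }\ M(\tilde G)=M(G)\quad\Longrightarrow\quad\tilde G=G.$$
It is *valid* if it is valid in $H=0$, and *minimal* if it is valid with least cardinality. It is *portable* if it is valid in every known environment.

By the Schur complement formula, the condition on $K$ holds whenever the known part of the network is well posed in the usual sense [6, Assumption 1(c)]. It cannot be dropped: for the single edge $1\to2$ with $H_{11}=H_{12}=1$, one has $T_{21}=-1$ for every nonzero module. The set $p(G)=0$ has measure zero in any parametrization that gives each module a free gain.

Let $c_i$ be column $i$ of $CT$, and let $b_j$ be row $j$ of $TB$. We use the standard identities (see [8], [9])
$$M(\tilde G)-M(G)=CT(\tilde G-G)\tilde TB,\qquad \partial M/\partial G_{ij}=c_ib_j. \tag{1}$$
From $CT(K-G)=C$ and $(K-G)TB=B$ we also get
$$\sum_ic_iK_{iv}=\sum_ic_iG_{iv}\ \ (v\notin\mathcal C),\qquad \sum_jK_{vj}b_j=\sum_jG_{vj}b_j\ \ (v\notin\mathcal B). \tag{2}$$

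**Lemma 1.** Let $H$ be constant. Suppose that the matrices $c_ib_j$, $(j\to i)\in\mathcal E$, are linearly dependent for every constant $G$ with nonzero modules and $\det(K-G)\ne0$. Then the EMP is not valid in $H$.

*Proof.* Such matrices $G$ are admissible. The Jacobian of $M$ attains its maximal rank, which is less than $|\mathcal E|$, on a nonempty open set of them. By the constant rank theorem, each point of this set lies on a curve along which $M$ is constant. No nonzero polynomial vanishes on the whole set. ∎

**Definition 2.** A *routing* assigns an out-neighbor $v^+$ to some of the unmeasured nodes $v$ that are not sources, and an in-neighbor $v^-$ to some of the unexcited nodes that are not sinks. The *routes* $v,v^+,v^{++},\dots$ and $v,v^-,v^{--},\dots$ must terminate. Their last nodes are denoted by $\gamma(v)$ and $\beta(v)$.

The routing is *complete* if all eligible nodes receive an assignment. The *forced* routing makes an assignment exactly where there is only one neighbor to choose. The EMP is *single-route* if every non-source with several out-neighbors is measured and every non-sink with several in-neighbors is excited.

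**Definition 3.** The *route graph* $\Gamma$ of a routing is the undirected bipartite multigraph with an edge between $\beta(j)^{\rm in}$ and $\gamma(i)^{\rm out}$ for each edge $j\to i$ of $\mathcal E$. A cycle of $\Gamma$ is *fragile* if its edges, as elements of $\mathcal E$, have distinct heads and distinct tails. The route graph of the forced routing is $\Gamma_0$.

The next proposition collects necessary conditions. The first is from [4].

**Proposition 1.** For a valid EMP, $\mathcal B\cup\mathcal C=\mathcal V$, the forced routing is well defined and extends to a complete routing, and $\Gamma_0$ has no parallel edges. If the EMP is also single-route, the forced routing is complete.

*Proof.* We apply Lemma 1 with $K=I$. If $v\notin\mathcal B\cup\mathcal C$, then (2) gives the dependence $\sum_iG_{iv}c_ib_v=\sum_jG_{vj}c_vb_j$.

A head $i$ with no path to $\mathcal C$ would have $c_i=0$, and a tail $j$ with no path from $\mathcal B$ would have $b_j=0$. Shortest paths therefore define a complete routing. It contains every forced assignment, and no other if the EMP is single-route.

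For the forced routing, (2) shows that $c_i$ and $b_j$ are nonzero multiples of $c_{\gamma(i)}$ and $b_{\beta(j)}$. Parallel edges would thus give proportional matrices $c_ib_j$. ∎

## III. Route graphs of specific network structures

### A. Trees

A tree is a digraph whose underlying undirected graph is a tree.

**Proposition 2.** For a tree with $\mathcal B\cup\mathcal C=\mathcal V$, every route graph is a forest.

*Proof.* On the $2n$ vertices $v^{\rm in},v^{\rm out}$, draw an edge $j^{\rm in}i^{\rm out}$ for each edge $j\to i$. Then add one *link* for each node $v$:

- $v^{\rm out}(v^+)^{\rm out}$ if $v^+$ is defined;
- $v^{\rm in}(v^-)^{\rm in}$ if $v^-$ is defined;
- $v^{\rm in}v^{\rm out}$ otherwise.

The first two cases exclude each other. In every case $v^{\rm in}$ is connected to $v^{\rm out}$, using the edge $v\to v^+$ or $v^-\to v$ if needed. The resulting graph is thus connected. It has $2n-1$ edges, so it is a tree. Up to isolated vertices, $\Gamma$ is obtained by contracting the links of the first two kinds and deleting the others. ∎

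### B. Loops

A loop is a directed cycle. All its EMPs are single-route.

**Proposition 3.** Consider a loop with $\mathcal B\cup\mathcal C=\mathcal V$. If $\mathcal B\cap\mathcal C\ne\emptyset$, then the forced routing is complete and $\Gamma_0$ is a forest. If $\mathcal B\cap\mathcal C=\emptyset$ and the EMP is valid, then $\Gamma_0$ has a fragile cycle.

*Proof.* No route continues past a node of $\mathcal B\cap\mathcal C$, so in the first case the forced routing is defined and complete. Splitting such a node into an excited source and a measured sink leaves $\Gamma_0$ unchanged, and Proposition 2 applies.

In the second case, the loop alternates between $k$ runs of excited nodes and $k$ runs of measured nodes. Let $p_a\to q_a$ be the edge leaving the $a$-th excited run, with $a$ taken modulo $k$. It joins $p_a^{\rm in}$ to $q_a^{\rm out}$. The edge leaving the next measured run joins $p_a^{\rm in}$ to $q_{a+1}^{\rm out}$. Since there are no parallel edges, $k\ge2$, and these $2k$ edges form a cycle. Distinct edges of a loop have distinct heads and tails. ∎

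### C. Parallel Paths Networks

A PPN consists of at least two internally disjoint paths from a source $s$ to a sink $t$. At most one of them is a direct edge. All its EMPs are single-route.

Call a path *plain* if none of its internal nodes is both excited and measured. A path *starts excited* if its first internal node is excited, and *ends measured* if its last internal node is measured. A direct edge is deemed to have all three properties.

**Proposition 4.** For a valid EMP of a PPN, $\Gamma_0$ has no fragile cycle if and only if the following holds:

**(P)** There is at most one plain path, or all plain paths start excited, or all plain paths end measured.

*Proof.* Each path contributes a forest to $\Gamma_0$, and these forests share only $s^{\rm in}$ and $t^{\rm out}$.

If a path has an internal node in $\mathcal B\cap\mathcal C$, its edges before and after that node use disjoint sets of vertices. Its forest then does not connect $s^{\rm in}$ to $t^{\rm out}$. If the path is plain, only the two pendant links at $s$ and $t$ are deleted in the proof of Proposition 2. Its forest then contains exactly one such connection. Hence the cycles of $\Gamma_0$ correspond to the pairs of plain paths.

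If a plain path starts excited, its first edge is its only edge at $s^{\rm in}$, so its connection has an edge with tail $s$. Otherwise its first internal node $f$ is measured and $f^{\rm out}$ has degree one. The connection then avoids $s\to f$ and has no edge with tail $s$. Symmetrically, the connection has an edge with head $t$ exactly when the path ends measured.

Two plain paths therefore give a fragile cycle unless both start excited or both end measured. Condition (P) excludes such a pair. If (P) fails, choose a plain path that does not start excited and one that does not end measured. If they differ, they form such a pair. If they coincide, pair that path with any other plain path. ∎

## IV. Valid versus portable

**Example 1.** Take the loop $1\to2\to3\to4\to1$ with $\mathcal B=\{1,3\}$ and $\mathcal C=\{2,4\}$. This is a minimal EMP [1, Example 1]. Add four known return paths, each through its own outside node, with gains $H_{31}=H_{24}=1$ and $H_{13}=H_{42}=-1$. Every principal minor of $K$ equals $1$, $2$ or $4$.

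Put $p=1/G_{21}$ and $q=1/G_{43}$. Expressing the inputs in terms of the outputs, as in [11, Lemma 1], gives
$$M^{-1}=\begin{bmatrix}1&1\\-1&1\end{bmatrix}\begin{bmatrix}p&0\\0&q\end{bmatrix}\begin{bmatrix}1&-1\\1&1\end{bmatrix}-\begin{bmatrix}0&G_{14}\\G_{32}&0\end{bmatrix}=\begin{bmatrix}p+q&q-p-G_{14}\\q-p-G_{32}&p+q\end{bmatrix}.$$
The data do not change when $(p,q,G_{14},G_{32})$ is replaced by $(p+\varepsilon,q-\varepsilon,G_{14}-2\varepsilon,G_{32}-2\varepsilon)$. The EMP is not portable.

The argument in [1] uses $G=I-T^{-1}-H$, but an EMP reveals only a submatrix of $T$. In isolation, the zeros of $G$ make up for the missing entries. They may no longer do so once $H$ fills their positions, even with known values.

## V. Main result

**Theorem 1.** Consider any digraph and any EMP.

1. If some complete routing has a route graph with no parallel edges and no fragile cycle, then the EMP is portable.
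2. If the EMP is valid and $\Gamma_0$ has a fragile cycle, then it is not portable. In some constant known environment, it leaves a continuum of indistinguishable subnetworks.
3. A single-route EMP is portable if and only if its forced routing is well defined and complete, and $\Gamma_0$ has no parallel edges and no fragile cycle. This can be tested in polynomial time.

We need three lemmas. The first says that a known environment cannot lower the generic ranks given by disjoint paths. It is a one-sided version of the rank theorems in [3], [6], without a structural rank assumption. We write $A[\mathcal I,\mathcal J]$ for a submatrix, and take complements in $\mathcal V$.

**Lemma 2.** Fix a known environment and treat the modules as indeterminates. Then $\det(K-G)\ne0$. If the nodes of $\mathcal I$ have vertex-disjoint paths to $\mathcal C$ in the subnetwork, the columns $c_i$, $i\in\mathcal I$, are independent. If the nodes of $\mathcal J$ have vertex-disjoint paths from $\mathcal B$, the rows $b_j$, $j\in\mathcal J$, are independent.

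*Proof.* The constant term of $\det(K-G)$ is $\det K\neq0$. Let $\mathcal D\subseteq\mathcal C$ be the set of ends of the paths. Jacobi's identity gives
$$\det T[\mathcal D,\mathcal I]=\pm\det\big((K-G)[\mathcal I^c,\mathcal D^c]\big)/\det(K-G).$$
In the numerator, the product of the modules on the paths has coefficient $\pm\det K[\mathcal S,\mathcal S]\ne0$, where $\mathcal S$ is the set of nodes off the paths. The statement on rows follows by transposition. ∎

The second lemma is a form of Yeo's theorem [12]: *a nonempty edge-colored graph in which every cycle has two consecutive edges of the same color has a vertex $u$ such that no component left by deleting $u$ is joined to $u$ by edges of more than one color.* A version for colored half-edges is developed in [13]. We derive the case that we need.

**Lemma 3.** Let $\Gamma$ be a nonempty subgraph of a route graph, with no parallel edges and no fragile cycle. Then it has a vertex $u$ with the following property. Edges joining $u$ to the same component of $\Gamma-u$ have the same head if $u$ is an out-vertex, and the same tail if $u$ is an in-vertex.

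*Proof.* Replace each edge $j\to i$ by two parallel paths of length two. Color their halves at the in-vertex with $(\text{tail},j)$ and their halves at the out-vertex with $(\text{head},i)$. A cycle with no two consecutive edges of the same color would project to a fragile cycle. Yeo's theorem therefore applies. The vertex it gives is not a midpoint, because the twin of a midpoint keeps its two neighbors connected. So it is a vertex of $\Gamma$, and it has the stated property. ∎

For a matrix $\Delta$ supported on $\mathcal E$, define
$$\sigma(\Delta;\mathcal I,\mathcal J)=\operatorname{rank}\Delta-\operatorname{rank}\Delta[\mathcal I^c,\mathcal V]-\operatorname{rank}\Delta[\mathcal V,\mathcal J^c].$$

**Lemma 4.** Suppose that a route graph has no parallel edges and no fragile cycle. Let $\Delta\neq0$ be supported on $\mathcal E$, with entries in any field. Then there are sets $\mathcal I$ of nonzero rows and $\mathcal J$ of nonzero columns such that $\gamma$ is injective on $\mathcal I$, $\beta$ is injective on $\mathcal J$, and $\sigma(\Delta;\mathcal I,\mathcal J)\ge1$.

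*Proof.* We use induction on the number of nonzero entries. Let $\Gamma$ consist of the corresponding edges and their ends, and take $u$ from Lemma 3. By symmetry, assume that $u$ is an out-vertex. Let $i$ be the head of an edge at $u$.

*Case 1: all edges at $u$ have head $i$.* Let $\Delta_0$ be $\Delta$ with row $i$ set to zero. If $\Delta_0=0$, take $\mathcal I=\{i\}$ and let $\mathcal J$ be the support of row $i$. Then $\sigma=1$, and $\beta$ is injective on $\mathcal J$ because there are no parallel edges.

If $\Delta_0\neq0$, take $\mathcal I_0,\mathcal J$ for $\Delta_0$ by induction and put $\mathcal I=\mathcal I_0\cup\{i\}$. No nonzero row of $\Delta_0$ is routed to $u$, so $\gamma$ is injective on $\mathcal I$. The matrices $\Delta[\mathcal I^c,\mathcal V]$ and $\Delta_0[\mathcal I_0^c,\mathcal V]$ have equal rank. Moreover, $\operatorname{rank}\Delta-\operatorname{rank}\Delta[\mathcal V,\mathcal J^c]$ is the dimension of the part of the row space supported on $\mathcal J$. It cannot decrease when a row is added. Hence $\sigma(\Delta;\mathcal I,\mathcal J)\ge\sigma(\Delta_0;\mathcal I_0,\mathcal J)\ge1$.

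*Case 2: some edge at $u$ has another head.* Let $\Delta_1$ retain the edges with head $i$, together with all edges in the components of $\Gamma-u$ that they reach. Put $\Delta_2=\Delta-\Delta_1$. Both are nonzero. By the choice of $u$, their graphs share only $u$, where they use different heads. Thus they occupy disjoint rows and disjoint columns, and all three ranks in $\sigma$ are additive.

Take $\mathcal I_1,\mathcal J_1$ and $\mathcal I_2,\mathcal J_2$ by induction, and put
$$\mathcal I=(\mathcal I_1\setminus\{i\})\cup\mathcal I_2,\qquad\mathcal J=\mathcal J_1\cup\mathcal J_2.$$
Both injectivity conditions hold. Removing $i$ lowers $\sigma$ by at most one, so $\sigma\ge1+1-1$. ∎

*Proof of Theorem 1.* **Item 1.** Fix a known environment and work over the algebraic closure of $\mathbb R(z)$. By Lemma 2, there is a nonzero polynomial $p_0$ such that all its independence statements hold whenever $K-G$ is invertible and $p_0(G)\ne0$. Call such a $G$ *regular*.

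Let $G\ne\tilde G$ be regular. Put $\Delta=\tilde G-G$ and take $\mathcal I,\mathcal J$ from Lemma 4. Two forward routes that meet have the same end, and likewise for backward routes. The routes therefore give vertex-disjoint paths from $\mathcal I$ to $\mathcal C$ and from $\mathcal B$ to $\mathcal J$.

Hence $CT$ is injective on the vectors supported on $\mathcal I$. Restricting to those in the column space of $\Delta$, and arguing dually for $\tilde TB$, we obtain
$$\operatorname{rank}(CT\Delta)\ge\operatorname{rank}\Delta-\operatorname{rank}\Delta[\mathcal I^c,\mathcal V],$$
$$\operatorname{rank}(\Delta\tilde TB)\ge\operatorname{rank}\Delta-\operatorname{rank}\Delta[\mathcal V,\mathcal J^c].$$
By (1) and the Frobenius rank inequality,
$$\operatorname{rank}\big(M(\tilde G)-M(G)\big)\ge\operatorname{rank}(CT\Delta)+\operatorname{rank}(\Delta\tilde TB)-\operatorname{rank}\Delta\ge\sigma\ge1.$$
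So $M$ is injective on regular matrices.

It remains to exclude a nonregular $\tilde G$. The image of the regular matrices has dimension $|\mathcal E|$, while the image of the nonregular ones has smaller dimension. Some polynomial $q$ therefore vanishes on the second image but not on all of the first. Everything is defined over $\mathbb R(z)$, so $q$ can be chosen over that field. Let $p$ be the numerator of $q\circ M$. If $p(G)\neq0$ and $M(\tilde G)=M(G)$, then both matrices are regular, and hence equal.

**Item 2.** Take a fragile cycle, with $2k$ edges. Give its edges distinct real numbers $\tau_e$, and put
$$v_e=(1,\tau_e,\dots,\tau_e^{k-1})^\top,\qquad\theta_e=\prod_{f\ne e}(\tau_e-\tau_f)^{-1}.$$
A divided difference on $2k$ points annihilates polynomials of degree at most $2k-2$. This gives the classical identity behind the duality of Reed–Solomon codes,
$$\sum_e\theta_ev_ev_e^\top=0. \tag{3}$$
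We build an environment that turns (3) into a dependence among the matrices $c_ib_j$.

At the $a$-th out-vertex of the cycle, the two cycle edges have different heads. Name them $x_a,\bar x_a$ so that $x_a$ is not on the forward route of $\bar x_a$. This is possible because routes terminate. Then $x_a\ne\gamma(x_a)$, so $x_a$ is unmeasured and has a single out-neighbor.

Likewise, name the two tails at the $a$-th in-vertex $y_a,\bar y_a$, with $y_a$ not on the backward route of $\bar y_a$. Then $y_a$ is unexcited and has a single in-neighbor. The sets $\mathcal X=\{x_a\}$ and $\mathcal Y=\{y_a\}$ are disjoint, since $\mathcal B\cup\mathcal C=\mathcal V$.

Let $R$ and $\bar R$ be the $k\times k$ matrices whose $a$-th columns are the vectors $v_e$ of the cycle edges with heads $x_a$ and $\bar x_a$. Define $S$ and $\bar S$ in the same way from the tails $y_a$ and $\bar y_a$. Let $K$ equal the identity except for the blocks
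$$K[\mathcal X,\mathcal X]=R^{-1}\bar R,\qquad K[\mathcal Y,\mathcal Y]=(S^{-1}\bar S)^\top.$$
By Cramer's rule, each principal minor of either block is a quotient of two nonzero Vandermonde determinants. Thus $H=I-K$ is a known environment. It is realized by one outside relay node for each nonzero entry.

Let $G$ have nonzero modules, with $K-G$ invertible. Put $\Phi=[c_{x_1}\cdots c_{x_k}]R^{-1}$. If the cycle edge $e$ has head $x_a$, then $c_{x_a}=\Phi v_e$. If it has head $\bar x_a$, then (2) at $x_a$ reads
$$\Phi v_e=G_{x_a^+x_a}\,c_{x_a^+}.$$
The forward routes of $x_a^+$ and $\bar x_a$ avoid $\mathcal X$ and have the same end. Every node $v$ on them before that end is unmeasured, hence outside $\mathcal Y$, so (2) gives $c_v=G_{v^+v}c_{v^+}$. Therefore $c_{\bar x_a}$ is a nonzero multiple of $\Phi v_e$.

The transposed argument applies to tails, with $\Psi=S^{-\top}T[\mathcal Y,\mathcal B]$. For every cycle edge $e=(j\to i)$ we obtain
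$$c_i=\kappa_e\Phi v_e,\qquad b_j=\lambda_ev_e^\top\Psi,\qquad\kappa_e\lambda_e\ne0. \tag{4}$$
By (3), $\sum_e\theta_e(\kappa_e\lambda_e)^{-1}c_ib_j=0$. Lemma 1 and its proof give the claim.

**Item 3.** The equivalence follows from items 1 and 2 and Proposition 1. A vertex with the property in Lemma 3 lies on no fragile cycle, and it can be found by connectivity tests. Delete such vertices one at a time. By Lemma 3, the graph becomes empty exactly when it has no fragile cycle. ∎

**Remark.** The ambiguity in item 2 also affects dynamic modules. Let $\tilde G$ differ from $G$ only on the cycle. By (1), (3) and (4), the data agree if
$$(\tilde G_e-G_e)\,\kappa_e(G)\,\lambda_e(\tilde G)=\varepsilon\theta_e$$
for every cycle edge. Here $\lambda_e$ is $1$, or the gain of the route of $\bar y_a$ divided by that of $y_a$. The only cycle module it can contain is $G_e$, with exponent $-1$. With $\varphi_e=\theta_e/(\kappa_e(G)\lambda_e(G))$, the solution is $\tilde G_e=G_e^2/(G_e-\varepsilon\varphi_e)$ if it contains $G_e$, and $\tilde G_e=G_e+\varepsilon\varphi_e$ otherwise. If $G$ is admissible and its modules and their inverses are proper and stable, then $\tilde G$ is admissible for small $\varepsilon$.

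Theorem 1 and Propositions 1–4 settle the question for the three structures of [1].

**Corollary 1.**

1. Every valid EMP of a tree is portable.
2. An EMP of a loop is portable if and only if $\mathcal B\cup\mathcal C=\mathcal V$ and $\mathcal B\cap\mathcal C\ne\emptyset$.
3. An EMP of a PPN is portable if and only if it is valid and satisfies (P).

Minimal EMPs of a loop with $n\ge4$ nodes have cardinality $n$ [5]. None of them is portable, and any one extra signal makes them so.

For a PPN, portability need not cost anything. Excite $s$ and measure $t$. On each path with at least two internal nodes, excite the first of them and measure the others. On each path with one internal node, excite and measure that node, omitting one such measurement if there is no direct edge. This EMP is minimal by [1, Theorem III.3], and all its plain paths start excited.

**Example 2.** The last step of [1, Example 2] identifies the edges $7\to6$, $7\to1$, $7\to8$, $8\to9$, $9\to1$, $8\to10$ and $10\to2$, all other edges being known. It uses $\mathcal B=\{7,8,9,10\}$ and $\mathcal C=\{1,2,6\}$. Choose $8^+=10$, $9^+=1$ and $10^+=2$. The route graph has no parallel edges. Its only cycle contains $7\to1$ and $7\to8$, which share a tail. Item 1 therefore justifies this step for every well-posed value of the known part.

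Finally, we consider the cost of enhancing an EMP that is not portable. Let $\mathcal Q$ be a digraph without self-loops, describing an interconnection of subsystems. Represent subsystem $a$ by an edge $p_a\to q_a$, and each arc $a\to a'$ of $\mathcal Q$ by an edge $q_a\to p_{a'}$. All modules are unknown. Excite every input $p_a$ and measure every output $q_a$.

**Corollary 2.** This EMP is valid. It is portable if and only if $\mathcal Q$ is acyclic. The least number of extra excitations and measurements on $\mathcal V$ that make it portable equals the size of a minimum feedback vertex set of $\mathcal Q$, and is therefore NP-hard to compute.

*Proof.* In isolation, the diagonal of $M^{-1}$ holds the inverses of the subsystem modules, and its other entries are the negatives of the interconnection modules. So the EMP is valid. It is single-route, as is every enlargement of it.

In $\Gamma_0$, subsystem $a$ joins $p_a^{\rm in}$ to $q_a^{\rm out}$, and the arc $a\to a'$ joins $p_a^{\rm in}$ to $q_{a'}^{\rm out}$. The interconnection edges at a given vertex all share a tail or all share a head. A fragile cycle must thus use the subsystem edge at each of its vertices. Hence fragile cycles correspond exactly to directed cycles of $\mathcal Q$.

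An extra signal either measures some $p_a$ or excites some $q_a$. It splits one end of that subsystem edge into two vertices, each carrying a single head or a single tail. Neither can lie on a fragile cycle. The remaining fragile cycles are the directed cycles of $\mathcal Q$ that avoid the subsystems with an extra signal. Minimum feedback vertex set is NP-hard [14]. ∎

## VI. Conclusion

We have determined which EMPs of trees, loops and PPNs, and which single-route EMPs of arbitrary digraphs, remain valid in every well-posed known environment. With portable EMPs, the piecewise procedure of [1] can treat identified pieces as known surroundings, provided that these are well posed.

Two questions remain open. For EMPs that are not single-route, on digraphs other than trees, our necessary and sufficient conditions need not coincide. Also, our necessity proof chooses the known gains and uses direct feedthrough. If only generic or only strictly proper environments are allowed, the sufficient condition still holds, but we do not claim that it is necessary.
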